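# On the Complexity of the Burden-based and Categoriser Semantics in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that comparing two arguments under the burden-based semantics of Amgoud and Ben-Naim is decidable but **2EXPTIME**-hard, and that testing them for equal strength is **EXPSPACE**-hard. Both lower bounds hold for frameworks of bounded in-degree without odd cycles. In a framework with $O(n\log n)$ arguments, two burden sequences can agree for $2^{2^n}$ steps and then differ. The reason is that burden numbers in unweighted attack graphs can exactly simulate every polynomial recurrence over the rationals. We also show that the categoriser semantics, which compares the limits of the same sequences, is polynomial-time equivalent to PosSLP, and hence lies in **PSPACE**.

## 1 Introduction

An abstract argumentation framework (AAF) [Dung, 1995] records which arguments attack which others. *Ranking-based semantics* use this graph to order the arguments by strength. The paper that introduced the term [Amgoud and Ben-Naim, 2013] proposed two of them. The *discussion-based* semantics counts the walks of each length that lead to an argument. The *burden-based* semantics repeatedly updates a number, the burden, to which an attacker contributes less when it is itself heavily burdened. Both compare the resulting infinite sequences lexicographically. They satisfy almost the same postulates and often give the same ranking [Bonzon et al., 2016]. The older *categoriser* semantics [Besnard and Hunter, 2001; Pu et al., 2014] amounts to comparing the limits of the burden sequences.

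An implementation has to stop after finitely many terms, and so one needs to know when it may stop. Blümel, Sauerwald, Skiba and Thimm (2026) answered this for the discussion-based semantics. Using weighted automata, they showed that $2|A|-1$ terms suffice for $|A|$ arguments, which puts the comparison problem in **PTIME**. They point out that the complexity of many ranking-based semantics is open, and the burden-based semantics is the first to which they propose to extend their result.

In this paper, we prove that neither the short cut-off nor tractability extends to the burden-based semantics. This needs no complexity-theoretic assumption. The difficulty in proving it is that the burden update looks very weak. It has no weights, no subtraction and no multiplication, it always starts from the all-ones vector, and it converges geometrically. We show that it nevertheless performs exact arithmetic on *ratios of differences* of its values.

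This connects the semantics to polynomial recurrences, the nonlinear counterpart of the unary automata used by Blümel et al. The best published bounds that we know for their zeroness problem are an Ackermannian upper bound [Benedikt et al., 2017] and **PSPACE**-hardness [Clemente et al., 2023]. We raise the lower bound along the way.

Our contributions are as follows.

- **[Linking Concepts]** Burden numbers and polynomial recurrences simulate each other.
  - **[Burden Numbers → Arithmetic]** Acyclic frameworks compute any finite family of integer polynomials up to a common positive factor. (Section 4)
  - **[Recurrences ↔ Ranking Semantics]** Equal strength is polynomial-time equivalent to zeroness of polynomial recurrences over $\mathbb Q$. Comparison is equivalent to finding the sign of the first non-zero term. (Section 6)
- **[Complexity of the Burden-Based Semantics]** Both problems are decidable. Comparison is **2EXPTIME**-hard. Equal strength, and hence zeroness of polynomial recurrences, is **EXPSPACE**-hard. No cut-off of the form $2^{\mathrm{poly}(|A|)}$ is correct. We do not obtain matching upper bounds. (Section 7)
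- **[Complexity of the Categoriser Semantics]** Comparison is polynomial-time equivalent to PosSLP, and is PosSLP-hard already on acyclic frameworks. (Section 8)

Sections 2 and 3 fix notation and define the semantics. Section 4 contains the central construction. Section 5 shows how recurrences carry out long computations. Sections 6 to 8 derive the main results, and Section 9 concludes.

## 2 Background and Basic Notions

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Norms of vectors are maximum norms. Hardness and equivalence refer to polynomial-time many-one reductions $\le_p$. The classes **EXPSPACE** and **2EXPTIME** are given by deterministic space $2^{\mathrm{poly}(n)}$ and deterministic time $2^{2^{\mathrm{poly}(n)}}$.

A *circuit* is an acyclic arithmetic circuit with inputs, rational constants written in binary, and binary gates $+,-,\times,\div$. Its *size* is its number of nodes. The problem PosSLP asks whether a circuit without inputs and divisions, whose only constant is $1$, has a positive value. It belongs to the counting hierarchy, and thus to **PSPACE** [Allender et al., 2009].

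We represent a fraction $p/q$ with $q>0$ by the pair $(p,q)$ and calculate by the rules

$$
\begin{aligned}
(p,q)\pm(p',q')&=(pq'\pm p'q,\ qq'),\\
(p,q)\times(p',q')&=(pp',\ qq'),\\
(p,q)\div(p',q')&=(pp'q',\ qp'^2).
\end{aligned}\tag{1}
$$

Second components stay positive unless we divide by zero. In particular, PosSLP also decides positivity for input-free circuits with rational constants and divisions by non-zero numbers.

## 3 Abstract Argumentation

An AAF is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. The set of *attackers* of $a$ is $a^-=\{b\mid (b,a)\in R\}$, and $|a^-|$ is the *in-degree* of $a$.

**Definition 3.1** (Amgoud and Ben-Naim, 2013). The *burden numbers* of $a\in A$ are
$$\mathit{Bur}_0(a)=1,\qquad \mathit{Bur}_{t+1}(a)=1+\sum_{b\in a^-}\frac1{\mathit{Bur}_t(b)} .$$
We write $a\simeq^{\mathrm{bbs}}_F b$ if $\mathit{Bur}_t(a)=\mathit{Bur}_t(b)$ for all $t$. We write $a\succ^{\mathrm{bbs}}_F b$ if the sequences differ and $\mathit{Bur}_t(a)<\mathit{Bur}_t(b)$ at the first index $t$ where they do. The *burden-based* ranking $\succeq^{\mathrm{bbs}}_F$ is the union of these two relations.

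**Definition 3.2** (Besnard and Hunter, 2001; Pu et al., 2014). The *categoriser* is the unique function $\mathit{Cat}:A\to(0,1]$ with
$$\mathit{Cat}(a)=\frac1{1+\sum_{b\in a^-}\mathit{Cat}(b)}\qquad\text{for all }a\in A.$$

**Example 3.3.** Let $a$ and $b$ have two attackers each. Let the attackers of $a$ be attacked by one and by five unattacked arguments, respectively, and those of $b$ by two each. Since $\frac12+\frac16=\frac13+\frac13$, both burden sequences are $\langle1,3,\frac53,\frac53,\dots\rangle$. Yet six walks of length two end in $a$, and only four end in $b$. Equal burden can therefore result from arithmetic cancellation that walk counts do not see.

We study the following problems. The input is always an AAF $F=(A,R)$ and $a,b\in A$.

> **EquivBur.** Is $a\simeq^{\mathrm{bbs}}_F b$?
>
> **StrongerBur.** Is $a\succeq^{\mathrm{bbs}}_F b$?
>
> **StrongerCat.** Is $\mathit{Cat}(a)\ge\mathit{Cat}(b)$?

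It is convenient to use the reciprocals $\sigma_t(a)=1/\mathit{Bur}_t(a)$ and to call $t$ the *time*. A *bundle* $X$ is a finite multiset of arguments, and $\sigma_t(X)$ is the sum of their values, counted with multiplicity. We write $X+Y$ for the multiset sum. With $\varphi(x)=1/(1+x)$, Definition 3.1 becomes
$$\sigma_0(a)=1,\qquad \sigma_{t+1}(a)=\varphi\big(\sigma_t(a^-)\big).$$

In our constructions we allow $a^-$ to be a bundle. Multiplicities bounded by $\mu$ can be removed afterwards. Replace every argument by $\mu$ copies. If $b$ occurs $j$ times in $a^-$, let the first $j$ copies of $b$ attack every copy of $a$. By induction on $t$, each copy has the same values as its original. This step preserves in-degrees, acyclicity and the absence of odd directed cycles. Below, $\mu$ is always an absolute constant.

All frameworks that we construct contain an unattacked argument $\top$. Thus $\sigma_t(\top)=1$ for all $t$.

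## 4 Algebraic Perspective

We first describe what $k$ layers of arguments can compute. Fix variables $x_1,\dots,x_m$. All functions in this section are defined on $\mathbb R_{\ge0}^m$, and *positive* means positive at every point of this set.

**Definition 4.1.** Let $S_0$ consist of the linear combinations of $1,x_1,\dots,x_m$ with coefficients in $\mathbb N_0$. Let $S_{k+1}$ consist of the finite, possibly empty, sums of functions $\varphi(u)$ with $u\in S_k$.

Note that $0$ and $1=\varphi(0)$ belong to every $S_k$.

**Lemma 4.2.** Let $k\ge1$ and $u\in S_k$, and let $X_1,\dots,X_m$ be bundles. One can add new arguments, and choose a bundle $U$ of new arguments, such that
$$\sigma_{t+k}(U)=u\big(\sigma_t(X_1),\dots,\sigma_t(X_m)\big)\qquad\text{for all }t\ge0 .$$
The new arguments and $U$ depend only on $u$. The bundles $X_i$ are used only as attackers in the first of $k$ layers.

*Proof.* A function $c_0+\sum c_ix_i\in S_0$ is realised without delay by the bundle $c_0\top+\sum c_iX_i$. For $u=\sum_l\varphi(u_l)$, realise each $u_l$ inductively by a bundle $U_l$, and add an argument whose attackers are exactly $U_l$. These arguments form $U$. ∎

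The identity holds whatever the values $\sigma_t(X_i)$ are. We may therefore choose the $X_i$ after creating the new arguments, even if this closes a cycle.

Let $C_k$ be the set of non-negative rational linear combinations of elements of $S_k$, and put
$$C_k^+=\{c+u\mid c\in\mathbb Q_{>0},\ u\in C_k\}\subseteq C_k .$$
Then
$$f\in C_k^+\quad\Longrightarrow\quad 1/f\in C_{k+1}.\tag{2}$$
Indeed, for $f=c+u$ choose $M\in\mathbb N$ with $Mc\in\mathbb N$ and $Mu\in S_k$. Then $1/f=M\varphi(Mc-1+Mu)$.

For $k\ge1$, call $g$ a *node function of depth $k$* if $1/g\in C_{k-1}^+$. Let $V_k$ be the $\mathbb Q$-vector space spanned by $S_k$. By (2), it is also the span of the node functions of depth $k$. The next lemma lets us delay a value.

**Lemma 4.3.** Let $g$ be a node function of depth $k$.

(a) For some $\beta\in\mathbb Q$, the function $\beta-g$ is a node function of depth $k+1$.

(b) For all $\alpha\in\mathbb Q_{>0}$ and $j\in\mathbb N$, the function $g+\alpha$ is a node function of depth $k+2j$.

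*Proof.* Let $1/g\in c+C_{k-1}$ with $c>0$, and take any rational $\beta>1/c$. Then $\beta/g-1\in C_{k-1}^+$, so (2) gives
$$\frac1{\beta-g}=\frac1\beta+\frac1\beta\cdot\frac1{\beta/g-1}\ \in\ \frac1\beta+C_k .$$
This proves (a). Now apply the same calculation to $\beta-g$, with $1/\beta$ in place of $c$ and $\beta+\alpha$ in place of $\beta$. It shows that $(\beta+\alpha)-(\beta-g)=g+\alpha$ is a node function of depth $k+2$. Adding $\alpha/j$ in $j$ stages proves (b). ∎

By (a), we have $V_1\subseteq V_2\subseteq\cdots$. Hence $V=\bigcup_{k\ge1}V_k$ is a vector space. Our main lemma says that $V$ is closed under products, up to one factor shared by all of them.

**Lemma 4.4.** For every finite $U\subseteq V$ there is a positive function $J$ such that $Juv\in V$ for all $u,v\in U$.

*Proof.* Let $\mathcal E$ be the set of functions that lie in $C_j$ for all sufficiently large even $j$. Define $\mathcal E^+$ in the same way from the $C_j^+$, and define $\mathcal O$ and $\mathcal O^+$ using odd $j$. We have
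$$\mathcal E\subseteq V,\qquad \mathcal E^++\mathcal E\subseteq\mathcal E^+,\qquad \mathcal O^++\mathcal O\subseteq\mathcal O^+ .$$
By (2), taking reciprocals maps $\mathcal E^+$ into $\mathcal O$ and $\mathcal O^+$ into $\mathcal E$.

Call $h$ *regular* if $1/h\in\mathcal O^+$. Regular functions are positive and lie in $\mathcal E$. We use the following rule:
$$h\text{ regular and }W-h\in\mathcal E^+\quad\Longrightarrow\quad h-\frac{h^2}{W}\text{ regular}.\tag{3}$$
It follows from the commutative case of Hua's identity,
$$\Big(h-\frac{h^2}W\Big)^{-1}=\frac1h+\frac1{W-h}.$$

*Step 1: products of squares.* Let $h_1,\dots,h_r$ be regular, and put
$$\Delta=1+\sum_l h_l,\qquad f_i=h_i-\frac{h_i^2}{\Delta},\qquad H=1+\sum_l f_l .$$
Since $\Delta-h_i=1+\sum_{l\ne i}h_l\in\mathcal E^+$, each $f_i$ is regular by (3).

Fix $i\ne j$ and let $W_1=H+h_i^2/\Delta$. Then $W_1-h_i=H-f_i\in\mathcal E^+$. Hence $p=h_i-h_i^2/W_1$ is regular.

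Next let
$$W_2=\Delta-h_i+p=\Delta-\frac{h_i^2}{W_1}=\frac{\Delta H}{W_1}.$$
Because $i\ne j$, we have $W_2-h_j=1+\sum_{l\ne i,j}h_l+p\in\mathcal E^+$. A third application of (3) shows that
$$h_j-\frac{h_j^2}{W_2}
=h_j-\frac{h_j^2}{\Delta H}\Big(H+\frac{h_i^2}\Delta\Big)
=f_j-\frac{h_i^2h_j^2}{\Delta^2H}$$
is regular. Subtract this function from $f_j$ and put $J=1/(\Delta^2H)$. We obtain
$$J\,h_i^2h_j^2\in V\qquad\text{for all }i\ne j.\tag{4}$$
The function $J$ is positive and does not depend on $i$ or $j$.

*Step 2: arbitrary products.* The set $U$ lies in the span of finitely many node functions $g_1,\dots,g_q$ of one even depth. By Lemma 4.3(b), the functions $g_l+\alpha$ with $\alpha\in\{1,2,3\}$ are regular. Let $h_1,\dots,h_r$ list each of them twice. Then (4) gives
$$J(g_l+\alpha)^2(g_{l'}+\alpha')^2\in V$$
for all $l,l',\alpha,\alpha'$. Each $g_l$ is a rational linear combination of $(g_l+1)^2$, $(g_l+2)^2$ and $(g_l+3)^2$. The claim follows by bilinearity. ∎

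**Theorem 4.5.** Let $P_1,\dots,P_r\in\mathbb Z[x_1,\dots,x_m]$. For every sufficiently large $k$ there are a positive function $J$ and functions $u_i^+,u_i^-\in S_k$ with
$$u_i^+-u_i^-=J\cdot P_i\qquad(i=1,\dots,r).$$

*Proof.* Let $y_j=\varphi(x_j)$, so that $\{1,y_1,\dots,y_m\}\subseteq V$. Apply Lemma 4.4 to this set, then to the resulting set of products $Juv$, and so on. After $e$ rounds, $V$ contains all monomials in the $y_j$ of degree at most $2^e$, each multiplied by the same positive function.

Let $d$ bound the degrees of the $P_i$. Since $x_j=1/y_j-1$, each $P_i\cdot(y_1\cdots y_m)^d$ is a polynomial in the $y_j$. Thus there is a positive $J$ with $JP_i\in V$ for all $i$. These functions lie in $V_k$ for all large $k$. Multiply $J$ by a positive integer to clear the denominators of the coefficients, and separate the positive coefficients from the negative ones. ∎

We have no control over $J$, so we store numbers in a form in which it cancels.

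**Definition 4.6.** A *signal* is a pair $X=(X^+,X^-)$ of bundles. Its value at time $t$ is $X[t]=\sigma_t(X^+)-\sigma_t(X^-)$. A *cell* is a pair $(N,D)$ of signals. It *holds* $z\in\mathbb Q$ at time $t$ if $D[t]>0$ and $N[t]=z\cdot D[t]$.

**Proposition 4.7.** There are an even constant $k\ge2$ and, for each $\circ\in\{+,-,\times,\div\}$, a fixed gadget of $k$ layers with the following property. If its two input cells hold $z$ and $z'$ at time $t$, and $z\circ z'$ is defined, then its output cell holds $z\circ z'$ at time $t+k$. There is also such a gadget that copies one cell.

*Proof.* Substitute $p=x_1-x_2$, $q=x_3-x_4$, $p'=x_5-x_6$ and $q'=x_7-x_8$ into the right-hand sides of (1), and into $(p,q)$ for copying. Apply Theorem 4.5 to each of the five resulting pairs of polynomials, with one common even $k$. Realise the functions $u_i^\pm$ by Lemma 4.2. Both components of a pair are multiplied by the same positive number, so the output cell holds the required fraction. ∎

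## 5 Recurrences and their First Sign

We now turn to the computational model that the gadgets will simulate.

### 5.1 Recurrences

**Definition 5.1.** A *recurrence* consists of a circuit $\Gamma$ with $m$ inputs and $m$ outputs, and a vector $z(0)\in\mathbb Q^m$, such that the iteration $z(j+1)=\Gamma(z(j))$ never divides by zero. Its *output* is the sequence $z_1(0),z_1(1),\dots$. Its *first sign* is the sign of the first non-zero output term, or $0$ if there is none.

A recurrence is *polynomial* if $\Gamma$ has no division gates. It is *normal* if $\Gamma$ has no constants and $z(0)\in\{0,1\}^m$.

The following problems take a polynomial recurrence as input.

> **Zeroness.** Is the first sign $0$?
>
> **FirstSign.** Is the first sign non-negative?

**Proposition 5.2** (Benedikt et al., 2017). Zeroness is decidable.

This is the one-letter case of their theorem on polynomial automata over $\mathbb Q$. It implies that FirstSign is decidable too: test zeroness, and if the test fails, compute terms until one is non-zero.

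**Lemma 5.3.** Every recurrence can be transformed in polynomial time into a normal recurrence with the same first sign.

*Proof.* Use $z-z(0)$ as the state, so that all initial values are $0$. Add a new first variable that starts at $0$ and receives the old output. This delays the output by one step. Finally, add a variable that always equals $1$, and compute all constants from it. ∎

### 5.2 Programs

A *program* is a list of instructions over rational registers, all initially $0$. There are three kinds of instructions:

- assignments $x\leftarrow y\circ z$, where $\circ\in\{+,-,\times,\div\}$;
- jumps **if** $y$ **goto** $p$ **else** $p'$;
- instructions **return** $y$.

The operands $y,z$ are registers or the constant $1$. A program is *safe* if its run ends with a return, never divides by zero, and executes a jump only when the tested value is $0$ or $1$. A safe program thus has no built-in test for equality or order.

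**Lemma 5.4.** From a safe program with $s$ instructions one can compute in polynomial time a normal recurrence of size $O(s)$ and depth $O(\log s)$ with the following property. If the program returns $v$ in its $\tau$-th step, then the output is $v$ at index $\tau$ and $0$ at all other indices.

*Proof.* Use an output variable, a variable equal to $1$, one variable for each register, and one variable $\pi_p$ for each instruction $p$. Initially $\pi_p=1$ for the first instruction and $\pi_p=0$ for the others. The output starts at $0$.

A register $x$ is updated to $x+\sum_p\pi_p(e_p-x)$. Here $p$ ranges over the assignments to $x$, and $e_p$ is the right-hand side of $p$. In a division we replace the divisor $z$ by $\pi_pz+1-\pi_p$, so that inactive instructions divide by $1$.

The new value of each $\pi_q$ is the sum of the contributions it receives. An assignment $p$ contributes $\pi_p$ to its successor. A jump $p$ on $y$ contributes $\pi_py$ and $\pi_p(1-y)$ to its two targets. A return contributes nothing. The output is updated to the sum of $\pi_py$ over all instructions $p$ of the form **return** $y$.

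By induction and safety, the $\pi_p$ indicate the current instruction until the return is executed, and all of them vanish afterwards. Balanced summation gives the depth bound. ∎

We next implement an exact zero test for doubly exponential numbers. The nested loops follow Lipton's construction for vector addition systems [Lipton, 1976]. Here they evaluate an interpolation polynomial. Put $B_i=2^{2^i}$.

**Lemma 5.5.** There is a routine $\mathrm{Zero}_n$ with $O(n)$ instructions that, for every integer $0\le x\le B_n$, runs safely and yields $1$ if $x=0$ and $0$ otherwise. It takes at least $B_n$ steps.

*Proof.* First compute $B_0,\dots,B_n$ by repeated squaring. Let $\mathrm{Zero}_0(x)=(1-x)(1-x/2)$, and define $\mathrm{Zero}_{i+1}$ by Algorithm 1.

**Algorithm 1:** The routine $\mathrm{Zero}_{i+1}(x)$.

```
p ← 1;  j ← 0;  u ← B_i
repeat
    v ← B_i
    repeat
        j ← j + 1;  p ← p · (1 − x/j);  v ← v − 1
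    until Zero_i(v)
    u ← u − 1
until Zero_i(u)
yield p
```

All calls to $\mathrm{Zero}_i$ have arguments in $\{0,\dots,B_i\}$. By induction, the inner body is executed exactly $B_i^2=B_{i+1}$ times. The result is
$$\prod_{j=1}^{B_{i+1}}\Big(1-\frac xj\Big),$$
which has the required values.

Each level has its own registers and is written down only once. It is called from two places in the level above, and a register with value $0$ or $1$ records where to resume. Each level therefore needs a constant number of instructions. ∎

We use the standard simulation of a tape by counters in the following form.

**Proposition 5.6** (Fischer et al., 1968; see also Esparza, 1998). Let $L\in\mathbf{EXPSPACE}$. From a word $w$ one can compute in polynomial time a number $n$, in unary, and a deterministic counter machine with increments, decrements and zero tests, such that the following holds. Started with zero counters, the machine keeps its counters in $\{0,\dots,B_n\}$, halts, and accepts exactly if $w\in L$.

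**Theorem 5.7.**

(a) For each $L\in\mathbf{EXPSPACE}$, one can compute from $w$ in polynomial time a safe program that returns $0$ if $w\in L$ and $1$ otherwise.

(b) For each $L\in\mathbf{2EXPTIME}$, one can compute from $w$ in polynomial time a safe program that returns a positive number if $w\in L$ and a negative number otherwise.

*Proof.* For (a), take the machine of Proposition 5.6 and replace each zero test by a copy of $\mathrm{Zero}_n$ followed by a jump.

For (b), fix a deterministic Turing machine that decides $L$ on suitably encoded inputs within $T=B_n$ steps, where $n$ is polynomial in $|w|$. We may assume that it has one two-way infinite tape over $\{0,1\}$ with blank $0$, and that it remains in its halting state once it has reached it.

*Exact simulation with signs.* We use the Cantor-set encoding of stacks, as do Siegelmann and Sontag (1995). Encode a bit sequence $\beta_1\beta_2\cdots$ by $r=\sum_i2\beta_i3^{-i}\in[0,1]$. Then
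$$1\le|6r-3|\le3,\qquad \beta_1=\frac{1+\operatorname{sgn}(6r-3)}2 .$$
Removing the first bit gives $3r-2\beta_1$. Prepending a bit $\beta$ gives $(r+2\beta)/3$.

A configuration is a vector $x\in[0,1]^m$. It consists of indicators for the states, the code $l$ of the tape to the left of the head, read outwards, and the code $r$ of the rest of the tape. Multiply the result of each transition by the indicators of its state and of its scanned bit, and sum over the transitions. This gives a fixed polynomial map $\Phi$ with rational coefficients such that
$$x_{t+1}=\Phi\big(x_t,\ \operatorname{sgn}(6l_t-3),\ \operatorname{sgn}(6r_t-3)\big).$$
Let $\Lambda\ge1$ be a Lipschitz constant of $\Phi$ on $[-2,2]^{m+2}$.

*Replacing the signs.* The Newton map $\nu(z)=(z+1/z)/2$ is odd and sends positive numbers to positive numbers. For $z>0$ it satisfies
$$\frac{\nu(z)-1}{\nu(z)+1}=\Big(\frac{z-1}{z+1}\Big)^2 .$$
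On $[\frac12,\frac72]$ we have $|z-1|/(z+1)\le\frac59$. Hence the $T$-fold iterate obeys
$$|\nu^T(z)-\operatorname{sgn}z|\le\eta:=4\,(5/9)^{2^T}\qquad\text{for }\tfrac12\le|z|\le\tfrac72 .$$
Increasing $n$ by a constant, we may assume that $\Lambda^T\eta\le\frac1{12}$.

Define $\tilde x_t$ by the same recursion as $x_t$, with $\tilde x_0=x_0$ and with $\nu^T$ in place of $\operatorname{sgn}$. We claim that
$$\|\tilde x_t-x_t\|\le\Lambda^t\eta\qquad\text{for }t\le T .$$
Suppose that this holds for some $t<T$. Then $6\tilde l_t-3$ and $6\tilde r_t-3$ are within $\frac12$ of their exact counterparts. They have the correct signs, and their absolute values lie in $[\frac12,\frac72]$. So $\nu^T$ is defined at both and has error at most $\eta$. All arguments of $\Phi$ lie in $[-2,2]$, and the next error is at most $\Lambda\max(\Lambda^t\eta,\eta)=\Lambda^{t+1}\eta$. This proves the claim.

*The program.* Compute $x_0$ with $O(|w|)$ instructions. Then compute $\tilde x_T$ with an outer loop of $T$ rounds and, for $\nu^T$, inner loops of $T$ rounds. The loop counters are exact integers and are tested by $\mathrm{Zero}_n$. No jump depends on an approximate value, so the program is safe. It returns $2q-1$, where $q$ is the coordinate of $\tilde x_T$ for the accepting state. This coordinate is within $\frac1{12}$ of $1$ if $w\in L$, and within $\frac1{12}$ of $0$ otherwise. ∎

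## 6 From Recurrences to Frameworks and Back

Two obstacles remain before the gadgets of Section 4 can run a recurrence. We cannot choose the initial values of arguments. Also, a cell has meaningless contents between two simulated steps, and these must not influence the lexicographic comparison. We handle the first with a pulse and the second with a clock.

**Theorem 6.1.** From a normal recurrence of size $s$ and depth $\ell\ge1$ one can compute in polynomial time an AAF $F$ with $O(s\ell)$ arguments, two arguments $a,b$, and a number $K\in\mathbb N$ such that
$$\operatorname{sgn}\big(\mathit{Bur}_t(b)-\mathit{Bur}_t(a)\big)=
\begin{cases}\operatorname{sgn}z_1(j)&\text{if }t=jK+2,\ j\in\mathbb N_0,\\ 0&\text{otherwise.}\end{cases}$$
The in-degrees of $F$ are bounded by an absolute constant, and $F$ has no directed cycle of odd length.

*Proof.* *The pulse.* Let $e$ be an argument attacked only by $\top$. Then $\sigma_0(e)=1$, and $\sigma_t(e)=\frac12$ for $t\ge1$. So the signal $\Pi=(2e,\top)$ has value $1$ at time $0$ and value $0$ at all later times.

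Every signal has an integer value at time $0$. By adding copies of $\Pi$, or of its reverse $(\top,2e)$, we can change this value to any integer without changing the later values.

*The circuit.* Insert copy gates so that the circuit has $\ell+1$ layers, each reading only from the preceding one, and the last consisting of one copy gate per output. This takes $O(s\ell)$ gates. Replace each gate by its gadget from Proposition 4.7, and put $K=k(\ell+1)$. Note that $K$ is even.

Let $Z_i$ be the output cell of the $i$-th gate of the last layer, with pulses added so that its two signals have the values $z_i(0)$ and $1$ at time $0$. A bounded number of pulses suffices. Use $Z_i$ as the $i$-th input cell of the first layer. By Proposition 4.7 and induction on $j$,
$$Z_i\text{ holds }z_i(j)\text{ at time }jK.\tag{5}$$

*The clock.* Add two attack paths $c_1\to\dots\to c_K$ and $c'_1\to\dots\to c'_K$. Define the signal $Q$ by
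$$Q^+=c_K+2e,\qquad Q^-=c'_K+\top .$$
Let $Q^+$ attack $c_1$, and let $Q^-$ attack $c'_1$.

We have $Q[0]=1$. For $0<t<K$, both $\sigma_t(c_K)$ and $\sigma_t(c'_K)$ equal the iterate $\varphi^t(1)$, so $Q[t]=0$. For every $t\ge0$,
$$Q[t+K]=\varphi^K\big(\sigma_t(Q^+)\big)-\varphi^K\big(\sigma_t(Q^-)\big).$$
Since $K$ is even, $\varphi^K$ is strictly increasing, and so $Q[t+K]$ has the sign of $Q[t]$. Therefore
$$Q[t]>0\ \text{ if $K$ divides $t$},\qquad Q[t]=0\ \text{ otherwise.}\tag{6}$$

*The comparison.* Let $N$ be the first signal of $Z_1$. For $\gamma,\delta\in\{+,-\}$, add an argument $r^{\gamma\delta}$ attacked by $N^\gamma+Q^\delta$. Add $a$ with attackers $r^{+-},r^{-+}$, and $b$ with attackers $r^{++},r^{--}$. Both $a$ and $b$ have burden $1$ at time $0$ and burden $3$ at time $1$.

Fix $t\ge0$, and write $x^\pm=\sigma_t(N^\pm)$ and $y^\pm=\sigma_t(Q^\pm)$. Then
$$
\begin{aligned}
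\mathit{Bur}_{t+2}(b)-\mathit{Bur}_{t+2}(a)
&=\varphi(x^++y^+)+\varphi(x^-+y^-)-\varphi(x^++y^-)-\varphi(x^-+y^+)\\
&=\int_{x^-}^{x^+}\!\!\int_{y^-}^{y^+}\varphi''(x+y)\,dy\,dx .
\end{aligned}
$$
As $\varphi''>0$ on $\mathbb R_{\ge0}$, this number has the sign of $N[t]\cdot Q[t]$. Now (5) and (6) give the stated formula.

*The graph.* The gadgets are fixed, so all bundles and in-degrees have bounded size. The arguments $\top,e,r^{\gamma\delta},a,b$ lie on no cycle. All other arguments are arranged in $K$ levels, and attacks among them lead from one level to the next, modulo $K$. Hence every cycle has length divisible by $K$. Finally, remove multiplicities as in Section 3. ∎

**Theorem 6.2.** EquivBur is polynomial-time equivalent to Zeroness, and StrongerBur is polynomial-time equivalent to FirstSign.

*Proof.* Given a polynomial recurrence, apply Lemma 5.3 and Theorem 6.1. The first sign is $1$, $0$ or $-1$ according as $a\succ^{\mathrm{bbs}}_Fb$, $a\simeq^{\mathrm{bbs}}_Fb$ or $b\succ^{\mathrm{bbs}}_Fa$.

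Conversely, let $(F,a,b)$ be given. For each argument $c$, take variables $p_c,q_c$ with initial value $1$ and the simultaneous updates
$$p_c\leftarrow\prod_{d\in c^-}q_d,\qquad
q_c\leftarrow\prod_{d\in c^-}q_d+\sum_{d\in c^-}p_d\prod_{d'\in c^-\setminus\{d\}}q_{d'} .$$
By induction, all these variables are positive, and $\mathit{Bur}_t(c)=q_c/p_c$ at step $t$. Add an output variable that starts at $0$ and is updated to $q_bp_a-q_ap_b$. At step $t+1$ it has the sign of $\mathit{Bur}_t(b)-\mathit{Bur}_t(a)$. ∎

## 7 Complexity of the Burden-Based Semantics

The preceding sections translate machines into safe programs, programs into recurrences, and recurrences into frameworks. Composing these translations gives our main result.

**Theorem 7.1.** EquivBur and StrongerBur are decidable. Moreover:

(a) EquivBur is **EXPSPACE**-hard.

(b) StrongerBur is **2EXPTIME**-hard.

For some absolute constant $d$, both lower bounds hold for frameworks with in-degree at most $d$ and without odd directed cycles.

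*Proof.* Decidability follows from Theorem 6.2 and from Proposition 5.2 with the remark after it.

For hardness, apply Lemma 5.4 and then Theorem 6.1 to a safe program that returns $v$. In the resulting framework, $a\simeq^{\mathrm{bbs}}_Fb$ holds exactly if $v=0$, and $a\succeq^{\mathrm{bbs}}_Fb$ holds exactly if $v\ge0$. The two parts of Theorem 5.7 now give (a) and (b). ∎

By the hierarchy theorems, EquivBur is not in **PSPACE** and StrongerBur is not in **EXPTIME**.

We return to the question of when an implementation may stop. There are finitely many frameworks of each size up to isomorphism, so decidability yields a computable cut-off in terms of $|A|$. The next theorem shows that every correct cut-off is at least $2^{2^{\Omega(|A|/\log|A|)}}$.

**Theorem 7.2.** For every $n\ge2$ there is an AAF $F$ with $O(n\log n)$ arguments, among them $a$ and $b$, such that $a\succ^{\mathrm{bbs}}_Fb$ but
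$$\mathit{Bur}_t(a)=\mathit{Bur}_t(b)\qquad\text{for all }t\le2^{2^n}.$$

*Proof.* The program that returns $\mathrm{Zero}_n(0)$ has $O(n)$ instructions. It returns $1$ after $\tau\ge2^{2^n}$ steps. Lemma 5.4 turns it into a recurrence of size $O(n)$ and depth $O(\log n)$. In the framework of Theorem 6.1, the two burden sequences differ only at the index $\tau K+2$, where $a$ has the smaller burden. ∎

We also obtain the announced improvement of the **PSPACE** lower bound of Clemente et al. (2023).

**Corollary 7.3.** For polynomial recurrences over $\mathbb Q$, Zeroness is **EXPSPACE**-hard and FirstSign is **2EXPTIME**-hard. This holds even for integer initial values and integer update polynomials of bounded degree, written as sums of monomials.

*Proof.* Apply the second reduction in the proof of Theorem 6.2 to the frameworks of Theorem 7.1. Their in-degree is bounded, so every update polynomial has bounded degree and boundedly many terms. ∎

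## 8 Complexity of the Categoriser Semantics

The values $\sigma_t(a)$ converge to $\mathit{Cat}(a)$. We show that comparing these limits is much easier than comparing the sequences. The lower bound uses our gadgets. The upper bound follows the known method of running Newton's iteration inside a circuit [Allender et al., 2009; Etessami et al., 2012]. It needs the following special case of the bounds on points of semialgebraic sets.

**Proposition 8.1** (Grigoriev and Vorobjov, 1988; Basu and Roy, 2010). There is a constant $c\in\mathbb N$ with the following property. Suppose that a non-empty subset of $\mathbb R^r$ is defined by a conjunction of at most $2r$ polynomial equations and weak inequalities, of degree at most $2$ and with coefficients in $\{-1,0,1\}$. Then it contains a point of norm at most $2^{2^{cr}}$.

**Theorem 8.2.** StrongerCat is polynomial-time equivalent to PosSLP. It is PosSLP-hard already for acyclic frameworks of bounded in-degree.

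*Proof.* *Lower bound.* Let a PosSLP instance compute the integer $v$. Take a layered circuit for $v-1$ and replace its gates by the gadgets of Proposition 4.7. For the constant $1$, use the cell both of whose signals are $(\top,\emptyset)$. The output cell $(N,D)$ holds $v-1$ at all sufficiently large times.

Add $a$ with attackers $N^-$ and $b$ with attackers $N^+$. The framework is acyclic, so $\sigma_t=\mathit{Cat}$ for all large $t$. For such $t$, we have $\mathit{Cat}(a)\ge\mathit{Cat}(b)$ exactly if $N[t]\ge0$, that is, exactly if $v>0$.

*Upper bound.* Let $n=|A|$, and let $x^*\in[\frac1{n+1},1]^A$ be the vector of categoriser values. Define
$$(Mx)_i=\sum_{j\in i^-}x_j,\qquad G(x)_i=x_i\big(1+(Mx)_i\big)-1\qquad(i\in A).$$
Then $x^*$ is the only non-negative zero of $G$. Put $\kappa=2n(n+1)$.

*Step 1: a starting point.* In the coordinates $\xi=\log x$, the update of $\sigma_t$ is
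$$\xi_i\mapsto-\log\Big(1+\sum_{j\in i^-}\exp\xi_j\Big).$$
It maps $(-\infty,0]^A$ into itself, and there the absolute row sums of its Jacobian are at most $n/(n+1)$. Since $\exp$ is $1$-Lipschitz on $(-\infty,0]$,
$$\|\sigma_t-x^*\|\le\Big(\frac n{n+1}\Big)^t\log(n+1).$$
So $x^{(0)}=\sigma_t$ satisfies $\|x^{(0)}-x^*\|\le1/(2\kappa)$ for a suitable $t=O(n\log(n+1))$.

*Step 2: Newton's iteration.* The Jacobian of $G$ is $G'(x)=\operatorname{diag}(1+Mx)+\operatorname{diag}(x)M$. For a vector $v$, write $v_i=x_i^*w_i$. Then
$$(G'(x^*)v)_i=w_i+x_i^*\sum_{j\in i^-}x_j^*w_j,\qquad
x_i^*\sum_{j\in i^-}x_j^*=1-x_i^*\le\frac n{n+1}.$$
Choosing $i$ with $|w_i|=\|w\|$ gives $\|G'(x^*)v\|\ge\|w\|/(n+1)\ge\|v\|/(n+1)$.

Suppose that $\varepsilon=\|x-x^*\|\le1/(2\kappa)$. In the operator norm,
$$\|G'(x)-G'(x^*)\|\le2n\varepsilon\le\frac1{2(n+1)} .$$
Hence $G'(x)$ is invertible and $\|G'(x)^{-1}\|\le2(n+1)$. As $G$ is quadratic,
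$$0=G(x)+G'(x)(x^*-x)+\rho\qquad\text{with }\|\rho\|\le n\varepsilon^2 .$$
The Newton step $x-G'(x)^{-1}G(x)$ therefore equals $x^*+G'(x)^{-1}\rho$, and has error at most $\kappa\varepsilon^2$. After $j$ steps from $x^{(0)}$ we get
$$\|x^{(j)}-x^*\|\le2^{-2^j}.$$
Cramer's rule and the division-free determinant circuits of Berkowitz (1984) give a circuit for $x^{(j)}$ in time polynomial in $n$ and $j$.

*Step 3: separation.* Put $\delta=2^{-2^{c(n+1)}}$. If $x_a^*\ne x_b^*$, then the conditions
$$G(x)=0,\qquad x\ge0,\qquad y(x_a-x_b)=1$$
define a single point of $\mathbb R^{n+1}$. By Proposition 8.1, $|x_a^*-x_b^*|\ge\delta$.

For $j=c(n+1)+2$, the error of $x^{(j)}$ is at most $\delta^4\le\delta/8$. Consequently
$$\mathit{Cat}(a)\ge\mathit{Cat}(b)\iff x^{(j)}_a-x^{(j)}_b+\delta/2>0 .$$
The number $\delta$ is computed by repeated squaring. Eliminating divisions by (1) turns the right-hand side into one PosSLP instance. ∎

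## 9 Conclusion

Three closely related ranking-based semantics differ widely in computational cost.

| Semantics | Comparing two arguments |
|---|---|
| Discussion-based | in **PTIME** [Blümel et al., 2026] |
| Categoriser | equivalent to PosSLP, hence in **PSPACE** |
| Burden-based | decidable and **2EXPTIME**-hard |

The burden-based semantics is provably harder than the other two. The comparison with the categoriser shows that the additional cost comes from the lexicographic order, since both semantics use the same iteration. An implementation that stops after $2^{\mathrm{poly}(|A|)}$ steps reports a false tie on some frameworks. These are worst-case statements. Our gadgets are large, and we make no claim about frameworks that arise in practice.

We have not determined the exact complexity of EquivBur and StrongerBur. By Theorem 6.2, this is the same task as determining that of Zeroness and FirstSign for polynomial recurrences. It also remains open whether natural restrictions, such as symmetric attacks or in-degree two, make the burden-based semantics tractable.

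## References

- E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing* 38(5), 2009.
- L. Amgoud and J. Ben-Naim. Ranking-based semantics for argumentation frameworks. *SUM*, 2013.
- S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *Journal of Symbolic Computation* 45(12), 2010.
- M. Benedikt, T. Duff, A. Sharad and J. Worrell. Polynomial automata: zeroness and applications. *LICS*, 2017.
- S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters* 18(3), 1984.
- P. Besnard and A. Hunter. A logic-based theory of deductive arguments. *Artificial Intelligence* 128, 2001.
- L. Blümel, K. Sauerwald, K. Skiba and M. Thimm. On the complexity of the discussion-based semantics in abstract argumentation. arXiv preprint and *CEUR Workshop Proceedings* 4239, 2026.
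- E. Bonzon, J. Delobelle, S. Konieczny and N. Maudet. A comparative study of ranking-based semantics for abstract argumentation. *AAAI*, 2016.
- L. Clemente, M. Donten-Bury, F. Mazowiecki and M. Pilipczuk. On rational recursive sequences. *STACS*, 2023. arXiv:2210.01635.
- P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2), 1995.
- J. Esparza. Decidability and complexity of Petri net problems: an introduction. *Lectures on Petri Nets I*, LNCS 1491, 1998.
- K. Etessami, A. Stewart and M. Yannakakis. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. *STOC*, 2012.
- P. C. Fischer, A. R. Meyer and A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory* 2, 1968.
- D. Yu. Grigoriev and N. N. Vorobjov. Solving systems of polynomial inequalities in subexponential time. *Journal of Symbolic Computation* 5, 1988.
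- R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.
- F. Pu, J. Luo, Y. Zhang and G. Luo. Argument ranking with categoriser function. *KSEM*, 2014.
- H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50(1), 1995.
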